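\documentclass[12pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{tikz-cd}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\define}[1]{{\bfseries\boldmath #1}}
\newcommand{\maps}{\colon}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Rplus}{\mathbb R_{\geq0}}
\newcommand{\T}{\mathrm T}
\newcommand{\Tab}{\mathcal T}
\newcommand{\Err}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Universality of Lyapunov morphisms]{Universality of Lyapunov Morphisms:\\ No Borel Converse Theorem in Class $C^k$}
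\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Categorical Lyapunov theory characterizes stability by the existence of a Lyapunov morphism, provided that suitable suprema exist. For vector fields, such a morphism is a time-independent, positive definite function which does not increase along trajectories. If it must be continuous or differentiable, the characterization fails, and one asks which notion of stability should take its place. We prove that no Borel notion can. For each $k\in\{0,1,\dots,\infty\}$, every analytic (Suslin) subset of $\R^l$ is the set of parameters at which some polynomial family of stable homogeneous polynomial vector fields has a $C^k$ Lyapunov morphism. In a suitable fixed dimension and degree, the existence of such a morphism is therefore not Borel, is $\Sigma^1_1$-complete for integer coefficients, and can hold without any such morphism being computable. In contrast, each H\"older class $C^{k,\gamma}$ has an $\eps$--$\delta$ converse theorem.
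\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A Lyapunov function certifies that an equilibrium point is stable. A converse theorem describes the reach of this method: it names a property of the trajectories which holds exactly when a certificate exists. For asymptotic stability the answer is as good as possible, since the theorems of Kurzweil and Massera always supply a smooth, strictly decreasing certificate (see \cite{Kellett}). This paper concerns the converse of Lyapunov's first stability theorem, in which the certificate is only asked not to increase.

Ames, Moeller and Tabuada \cite{CLT1} and Ames, Mattenet and Moeller \cite{CLT2} have placed that theorem in a categorical framework, with a converse that builds on \cite{MJ}. A system is a coalgebra, for instance a vector field $F\maps E\to\T E$. A Lyapunov morphism is a positive definite lax map from it to the stationary system on a measurement object:
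\begin{equation}\label{eq:square}
\begin{tikzcd}
E \arrow[r,"V"] \arrow[d,"F"'] & \Rplus \arrow[d,"0"] \arrow[dl,Rightarrow]\\
\T E \arrow[r,"\T V"'] & \T\Rplus
\end{tikzcd}
\qquad\qquad \frac{\partial V}{\partial x}F(x)\le0 .
\end{equation}

\begin{thm*}[{\cite[Section 7]{CLT2}}]
In a converse setting whose measurement object has local suprema commuting with whiskering, every stable equilibrium point of a $T$-complete system has a Lyapunov morphism.
\end{thm*}

The morphism is $V(x)=\sup_{t}\|\phi_t(x)\|$, where $\phi$ is the flow. This formula is available among sets, but it need not give a continuous map, and the conclusion itself is known to fail for continuous maps. For example, the origin is stable for $\dot x=xe^{-1/x^2}\sin^2(1/x)$. A continuous $V$ which does not increase along this flow has $V(1/\pi n)\le V(1/\pi(n+1))\le\dots\le V(0)$, so it is not positive definite.

To obtain a converse theorem in the category of manifolds, one must therefore replace stability by a stronger property, and the supremum by a better construction. We ask whether this can be done. An $\eps$--$\delta$ condition on the flow, whose quantifiers may be restricted to countable sets, defines a \emph{Borel} set of vector fields. Likewise, a construction by countably many suprema, infima, limits and integrals is a Borel map. We show that neither can do the job, even for homogeneous polynomial systems. The reason is that the existence of Lyapunov morphisms is as complicated as its definition allows.

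\begin{thm*}[Universality, cf.\ Theorem \ref{thm:main} and Corollary \ref{cor:loci}]
Let $k\in\{0,1,\dots,\infty\}$ and let $A\subseteq\R^l$ be an analytic set. There is a homogeneous polynomial vector field $F_\lambda$, whose coefficients are real polynomials in $\lambda\in\R^l$, such that for every $\lambda$:
\begin{enumerate}
\item the origin is stable;
\item there is a $C^j$ Lyapunov morphism for every integer $0\le j<k$;
\item there is a $C^k$ Lyapunov morphism if and only if $\lambda\in A$.
\end{enumerate}
The dimension and degree are bounded in terms of $l$ alone. Conversely, only analytic sets arise in this way.
\end{thm*}

The word analytic is always meant in the sense of descriptive set theory. Together with a short duality argument, this determines which of the classes $C^k$ and $C^{k,\gamma}$ have a Borel converse theorem.

\begin{thm*}[Converse Lyapunov Theorems, cf.\ Theorems \ref{thm:noconverse} and \ref{thm:holder}]
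Let $k\in\{0,1,\dots,\infty\}$. Among the stable homogeneous polynomial vector fields of a suitable fixed dimension and degree:
\begin{enumerate}
\item no Borel property is equivalent to having a $C^k$ Lyapunov morphism, and no Borel construction finds one whenever one exists;
\item for integer coefficients, having one is a $\Sigma^1_1$-complete problem;
\item some field with integer coefficients has a $C^k$ Lyapunov morphism, but none that is computable, or even hyperarithmetical.
\end{enumerate}
On the other hand, for $k$ finite and $0<\gamma\le1$, a locally Lipschitz vector field has a $C^{k,\gamma}$ Lyapunov morphism if and only if it satisfies an explicit $\eps$--$\delta$ stability condition.
\end{thm*}

The closest earlier results are of two kinds. Auslander and Seibert \cite{AS} proved that continuous Lyapunov functions characterize \emph{absolute stability}, which is defined through prolongations of all transfinite orders. The case $k=0$ of our theorem shows that their criterion cannot be replaced by a Borel one. Bacciotti and Rosier \cite{BR} separated regularity classes of Lyapunov functions by examples. See \cite{LF,Gasanov} for recent obstructions to polynomial and semialgebraic certificates.

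The second kind concerns the difficulty of stability itself. Arnold \cite{Arnold} showed that it has no algebraic criterion. Korda \cite{Korda} proved it undecidable for homogeneous polynomial fields, and Shevchenko, Liu and Liu \cite{SLL} did the same for global asymptotic stability. Those properties are nevertheless Borel, and arithmetical for integer coefficients. The existence of a $C^k$ certificate lies beyond the entire Borel and arithmetical hierarchies, even when stability is known in advance. Our dimension and degree come from a universal Diophantine equation, and we make no attempt to keep them small.

\subsection{Overview of the paper}
Section \ref{sec:review} fixes definitions and states the results from logic that we use. The proof of universality then composes three translations:
\[
\text{analytic set}\ \longrightarrow\ \text{gradient table}\ \longrightarrow\ \text{dissipation system}\ \longrightarrow\ \text{vector field}.
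\]
The main difficulty is that no derivative may be lost at any stage, in either direction. In Section \ref{sec:homogeneous} we turn finitely many polynomial dissipation inequalities into one homogeneous vector field. In Section \ref{sec:tables}, the central step, we replace an arbitrary computably enumerable list of constraints on a gradient by finitely many such inequalities. In Section \ref{sec:analytic} we encode analytic sets in such lists. Section \ref{sec:universality} assembles the main theorem, and Section \ref{sec:converse} treats the converse problem.

\section{Reviewing Lyapunov Morphisms and Analytic Sets}
\label{sec:review}

Unless stated otherwise, $k\in\{0,1,\dots,\infty\}$. Norms are Euclidean.

\begin{defn}
Let $F$ be a locally Lipschitz vector field on $\R^N$ with $F(0)=0$. The origin is \define{stable} if for each $\eps>0$ there is $\delta>0$ such that $|x|<\delta$ implies $|\phi_t(x)|<\eps$ for all $t\ge0$. A \define{$C^k$ Lyapunov morphism} for $F$ is a $C^k$ map $V\maps B\to\Rplus$, on some open ball $B$ about the origin, such that:
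\begin{enumerate}
\item (positive definite) $V(x)=0$ if and only if $x=0$;
\item (decrescent) $V$ is nonincreasing on each trajectory segment in $B$.
\end{enumerate}
\end{defn}

For $k\ge1$ the second condition is \eqref{eq:square}. The first is classical positive definiteness. On a smaller ball it amounts to the class $\mathcal K$ bounds of \cite{CLT1,CLT2}, with comparison functions that are only required to be continuous.

A subset of a finite product of the spaces $\R$, $2^\N$ and $\N^\N$ is \define{effectively open} if it is the union of a computably enumerable (c.e.) family of basic open sets, that is, products of rational balls and cylinders. Its complement is then \define{effectively closed}. A set $A\subseteq\R^l$ is \define{analytic} if it is the projection of a closed subset of $\R^l\times\N^\N$. It is \define{effectively analytic}, or $\Sigma^1_1$, if that subset can be taken effectively closed. Complements of $\Sigma^1_1$ sets are called $\Pi^1_1$. By compactness, projection along $2^\N$, or along sequences over any finite alphabet, preserves effective closedness. We use the following standard facts.

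\begin{enumerate}
\item[\textbf{F1:}] (Diophantine sets) Every c.e.\ subset of $\Z^s$ is the coordinate projection of the set of integer zeros of an integer polynomial, whose degree and number of variables are bounded in terms of $s$ alone. This is the Davis--Putnam--Robinson--Matiyasevich theorem applied to a universal c.e.\ set \cite{Mat}.
\item[\textbf{F2:}] (complete sets) Projections of Borel sets are analytic, and some analytic subset of $\R$ is not Borel \cite{Kechris}. Some $\Sigma^1_1$ subset of $\N$ is complete under computable many-one reductions, and such a set is not $\Pi^1_1$ \cite{Mos}.
\item[\textbf{F3:}] (restricted quantification) If $\mathcal R\subseteq\N\times\N^\N$ is arithmetical, then $\{e:\mathcal R(e,\beta)\text{ for some }\beta\}$ is $\Sigma^1_1$. If $\beta$ is restricted to hyperarithmetical sequences, the resulting set is $\Pi^1_1$ (Kleene; see \cite[4D.3]{Mos}).
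\end{enumerate}

Sequences are indexed from $1$, and a subscript $\lambda$ on a set denotes its slice over $\lambda$.

\begin{lem}\label{lem:normal}
\begin{enumerate}
\item Every analytic subset of $\R^l$ is a slice of an effectively analytic subset of $\R\times\R^l$.
\item If $A\subseteq\R^l$ is effectively analytic, there is an effectively closed $\Pi\subseteq\R^l\times2^\N$ with the following properties. Each $\Pi_\lambda$ contains all sequences with at most one $1$, and it contains a sequence with infinitely many $1$s if and only if $\lambda\in A$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) List the basic open sets $B_i$ of $\R^l\times\N^\N$. Consider the triples $(t,\lambda,\beta)$ such that $t$ is in the middle-thirds Cantor set and $(\lambda,\beta)\notin B_i$ whenever the $i$th ternary digit of $t$ is $2$. They form an effectively closed set which has every closed subset of $\R^l\times\N^\N$ as a slice.

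(2) The map $\beta\mapsto0^{\beta_1}10^{\beta_2}1\cdots$ identifies $\N^\N$ with the binary sequences having infinitely many $1$s. It computably takes cylinders to traces of cylinders. So the effectively closed set projecting to $A$ is the trace of an effectively closed subset of $\R^l\times2^\N$. Add to each slice the sequences with at most one $1$.
\end{proof}

We fix smooth functions $\theta,\chi\maps\R\to[0,1]$, computable together with their derivatives. The function $\theta$ is $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. The function $\chi$ is nondecreasing, $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. In each dimension, $\eta$ denotes a smooth probability density, computable in the same sense and supported in the unit ball.

\section{Dissipation Systems as Vector Fields}
\label{sec:homogeneous}

The terminology in this section is that of Willems \cite{Willems}.

\begin{defn}
A \define{dissipation system} on $\R^n$ is a finite list of pairs $(Y_i,g_i)$, $1\le i\le s$, where $Y_i$ is a polynomial vector field and $g_i$ is a polynomial, called its \define{supply}. For $a\in\R^s$ put $Y_a=\sum a_i^2Y_i$ and $g_a=\sum a_i^2g_i$. A \define{storage function} is any function $U\maps\R^n\to\R$ such that
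\[
U(y(T))-U(y(0))\le\int_0^Tg_a(y(t))\,dt
\]
for every $a$ and every trajectory segment $y\maps[0,T]\to\R^n$ of $Y_a$. It is \define{$C^k$ up to infinity} if $U(\tan\vartheta_1,\dots,\tan\vartheta_n)$ extends to a $C^k$ function on $(\R/\pi\Z)^n$.
\end{defn}

As in the projective lift of \cite[Section 2]{Korda}, we record the accumulated supply in the radius. We compactify to a torus rather than a sphere, because our storage functions will be independent of some of their variables. The averaging over dilations in the proof is a form of Rosier's construction of homogeneous Lyapunov functions \cite{Rosier}.

\begin{thm}\label{thm:homogeneous}
To a dissipation system one can associate a homogeneous polynomial vector field $F$ on $\R^{2n+s}$ such that, for every $k$:
\begin{enumerate}
\item if there is a bounded storage function, the origin is stable;
\item if there is a storage function which is $C^k$ up to infinity, then $F$ has a $C^k$ Lyapunov morphism, which is defined on all of $\R^{2n+s}$ and is proper;
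\item if $F$ has a $C^k$ Lyapunov morphism, there is a $C^k$ storage function.
\end{enumerate}
Given $n$, $s$ and a bound on the degrees in the system, the degree of $F$ is fixed, and its coefficients are polynomials over $\Q$ in those of the system.
\end{thm}
\begin{proof}
Write $X=(p,q)\in\R^n\times\R^n$ and $\rho_j^2=p_j^2+q_j^2$. For $X\neq0$ put
\[
Q(X)=4\sum_{j=1}^n\Big(\frac{n\rho_j^2}{|X|^2}-1\Big)^2 .
\]
On the set $\Omega$ where all $p_j\ne0$, put $y_j=q_j/p_j$ and $G_i=g_i(y)+Q(X)(1+g_i(y)^2)$, and define
\[
\widetilde F_i=\sum_j\frac{p_j^2}{\rho_j^2}\,Y_i^j(y)\,(p_j\partial_{q_j}-q_j\partial_{p_j})-G_i\sum_j(p_j\partial_{p_j}+q_j\partial_{q_j}).
\]
Along $\sum a_i^2\widetilde F_i$ we have
\begin{equation}\label{eq:polar}
\dot y=Y_a(y),\qquad \frac d{dt}\frac{\rho_j}{|X|}=0,\qquad \frac d{dt}\log|X|=-\sum a_i^2G_i .
\end{equation}
In particular $Q$ is constant. Choose an even integer $\Delta$ greater than all $\deg Y_i$ and $2\deg g_i$, and let $\kappa=|X|^4\prod_j\rho_j^2p_j^\Delta$. Then
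\[
F(X,a)=\Big(\kappa(X)\sum_ia_i^2\widetilde F_i(X),\ 0\Big)
\]
is a homogeneous polynomial vector field of degree $n(\Delta+2)+7$. It vanishes when $X\notin\Omega$, so $\Omega\times\R^s$ is invariant. There it obeys \eqref{eq:polar} after a positive change of time.

(1) We have $\theta(Q)g_i\le G_i$. This is clear if $Q\le1$, while for $Q\ge1$ we have $G_i\ge g_i+1+g_i^2\ge\max(g_i,0)$. So if $U$ is a storage function, \eqref{eq:polar} shows that
\[
\Gamma(X)=|X|\exp\big(\theta(Q(X))\,U(y)\big)
\]
is nonincreasing along trajectories in $\Omega\times\R^s$. Hence $|X(t)|\le e^{2\sup|U|}|X(0)|$ on every trajectory, and $a$ is constant.

(2) If $X\neq0$ and some $\rho_j=0$, then $Q\ge4$, so $\theta(Q)$ vanishes nearby. At the other nonzero points, the angles of the pairs $(p_j,q_j)$ modulo $\pi$ are smooth functions of $X$. Thus $\Gamma$ extends to a positive $C^k$ function on $\R^{2n}\setminus\{0\}$, homogeneous of degree one. Every derivative of $\Gamma e^{-1/\Gamma}$ of finite order at most $k$ tends to zero faster than any power of $|X|$ as $X\to0$. Therefore $V=|a|^2+\Gamma e^{-1/\Gamma}$ is the required morphism.

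(3) Let $V$ be a $C^k$ Lyapunov morphism, and consider $V_0(X)=V(X,0)$ on a small ball $|X|\le R$. Fix $a$, and let $F_a$ be the first component of $F(\cdot,a)$. Since $F_{\eps a}=\eps^2F_a$, the function $V(\cdot,\eps a)$ is nonincreasing along $F_a$ in this ball for all small $\eps>0$. Letting $\eps\to0$, the same holds for $V_0$.

Let $\mu>0$ be the minimum of $V_0$ on $|X|=R$. Put $W=\chi(3V_0/\mu-1)$ on the ball and $W=1$ outside it. Then $W$ is $C^k$, vanishes near $0$, equals $1$ near $\{|X|\geq R\}$, and is nonincreasing along every $F_a$. For $X\ne0$ define
\[
\Lambda(X)=\int_{-\infty}^{\infty}\big(W(e^tX)-\mathbf 1_{t>0}\big)\,dt .
\]
The integrand vanishes for large $|t|$, locally uniformly in $X$, so $\Lambda$ is $C^k$. It satisfies $\Lambda(e^tX)=\Lambda(X)+t$. It is nonincreasing along every $F_a$, because dilations preserve oriented trajectories.

Let $\widehat X(y)$ be the point with $\rho_j^2=1/n$, $p_j>0$ and $q_j/p_j=y_j$ for all $j$. It depends smoothly on $y$, and $Q(\widehat X(y))=0$. By \eqref{eq:polar}, a trajectory segment $y(t)$ of $Y_a$ lifts to the reparametrized trajectory $\exp(-\int_0^tg_a)\,\widehat X(y(t))$ of $F_a$. Hence $U=\Lambda\circ\widehat X$ is a storage function.
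\end{proof}

\section{Gradient Tables as Dissipation Systems}
\label{sec:tables}

\begin{defn}
A \define{gradient table} on $\R^d$ with $l$ parameters is a c.e.\ set $\Tab$ of triples $(O,v,c)$, where $O\subseteq\R^l\times\R^d$ is an open ball with rational center and radius, and $(v,c)\in\Z^d\times\Z$. A \define{solution at $\lambda\in\R^l$} is a locally bounded Borel function $u\maps\R^d\to\R$ such that
\[
\partial_vu\le c\quad\text{on }O_\lambda
\]
in the sense of distributions, for every $(O,v,c)\in\Tab$. It is \define{normalized} if $|u|\le1$ and $u$ has bounded support.
\end{defn}

\begin{thm}\label{thm:tables}
For each gradient table there is a dissipation system with coefficients in $\Q[\lambda]$ such that, for every $\lambda\in\R^l$ and every $k$:
\begin{enumerate}
\item a normalized solution at $\lambda$ yields a bounded storage function, which is $C^k$ up to infinity if the solution is $C^k$;
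\item a $C^k$ storage function yields a $C^k$ solution at $\lambda$.
\end{enumerate}
The dimension, the number of pairs and their degrees are bounded in terms of $l+d$.
\end{thm}

We construct the system first, and then prove the two assertions. Detecting integer solutions by a trigonometric penalty is an idea found in Richardson \cite{Richardson}. Here the trigonometric functions cannot appear in the system. They will appear instead as derivatives of the storage function in new variables, which we call charges. The charges also carry the gradient of a mollified solution to the place where a constraint is tested. A Gaussian damping along the way is what keeps the storage function regular at infinity.

Put $\varrho=l+d$. Consider the integer tuples $(v,c,o,r)$, with $o\in\Z^{l+d}$ and $r\ge3\varrho$, for which there is $(O,v',c')\in\Tab$ such that
\begin{equation}\label{eq:listed}
(v,c)\text{ is a positive integer multiple of }(v',c'),\qquad \overline B(o/r,\,6\varrho/r)\subseteq O .
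\end{equation}
They form a c.e.\ set. By \textbf{F1}, this set is the projection of the integer zeros of a polynomial $\Phi(n)$ in $m$ variables $n=(v,c,o,r,n')$. We now let $n$ range over $\R^m$, and take further real variables $x\in\R^d$, $z=(z_0,\dots,z_m)$, $\tau$, $s_1$ and $s_2$. Define
\begin{align*}
S={}&\Phi(n)^2+\big((z_0-6)^2+s_1^2-1\big)^2+\sum_{j=1}^m(z_j-z_0n_j)^2\\
&+\big(|r\cdot(\lambda,x)-o|^2+r^2\tau^2+s_2^2-\varrho^2\big)^2,\\
\Err={}&S+\sum_{j=0}^m(1-\cos z_j).
\end{align*}

\begin{lem}\label{lem:round}
Given $0<\eps\le1$, there is a positive integer $K_0$ such that $K=K_0(1+|n|^2)^{\deg\Phi+2}$ has the following property. At every point where $K\Err\le1$, there is an integer zero $n^*=(v^*,c^*,o^*,r^*,\dots)$ of $\Phi$ with
\[
|n-n^*|\le\eps,\qquad |r^*\cdot(\lambda,x)-o^*|\le3\varrho,\qquad r^*|\tau|\le3\varrho .
\]
\end{lem}
\begin{proof}
Write $\langle n\rangle=(1+|n|^2)^{1/2}$ and $\sigma=\sqrt{\Err}\le K_0^{-1/2}\langle n\rangle^{-\deg\Phi-2}$. Implied constants depend only on $\Phi$ and $\varrho$.

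Since $1-\cos t\ge2t^2/\pi^2$ for $|t|\le\pi$, each $z_j$ is within $3\sigma$ of $2\pi\Z$. The second term of $S$ gives $|z_0-6|\le\sqrt2$, so the multiple nearest to $z_0$ is $2\pi$. The third term then puts $2\pi n_j$ within $4\sigma+3\sigma|n_j|$ of $2\pi\Z$. Thus some $n^*\in\Z^m$ has $|n-n^*|=O(\sigma\langle n\rangle)$, which is at most $\eps$ for large $K_0$. It follows that $|\Phi(n^*)|\le\sigma+O(\sigma\langle n\rangle^{\deg\Phi})<1$ for large $K_0$. So $\Phi(n^*)=0$, and therefore $r^*\ge3\varrho$ and $r\ge1$.

By the last term of $S$, both $|r\cdot(\lambda,x)-o|$ and $r|\tau|$ are at most $2\varrho$. Hence $|(\lambda,x)|+|\tau|=O(\langle n\rangle)$. Replacing $n$ by $n^*$ changes those two quantities by $O(\sigma\langle n\rangle^2)$, which is at most $\varrho$ for large $K_0$.
\end{proof}

Fix a positive integer $C_0\ge\int|\nabla\eta|$. Take $K$ from the lemma with $\eps=1/(C_0+1)$, and put
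\[
L=(C_0+1)(1+\tau^2)(1+|n|^2)K .
\]
The \define{charge space} is $\R^d\times\R\times(\R^2)^{m+1}$, with the planar factors numbered $0,\dots,m$. It contains the vectors
\begin{align*}
H^0&=(0;\ 1;\ 1,0;\ \dots;\ 1,0),\\
P&=\big(\tau v;\ -\tau^2c-1-L(S+m+1);\ L,0;\ \dots;\ L,0\big).
\end{align*}
Let $J_j$ act as $(t_1,t_2)\mapsto(-t_2,t_1)$ on the $j$th planar factor and as zero on all other factors, and put $M_j=J_j-2z_jI$.

The variables of our system are $x$, $\tau$, $z$, a charge $q$, and the \define{auxiliary variables} $(b,n,s_1,s_2)$. Here $b$ is another vector in the charge space, with first component $b'\in\R^d$. The system consists of the following pairs, \emph{with every field and every supply multiplied by $\tau^2$}. The integer $C$ is chosen in the proof below, independently of $\lambda$ and $k$.
\begin{enumerate}
\item[\textbf{P0:}] (choice) Plus and minus the coordinate field of each auxiliary variable, with supply $0$.
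\item[\textbf{P1:}] (transport) The fields $\pm Z_j$, where $Z_j=\partial_{z_j}-\ip{M_j^{\mathsf T}q}{\nabla_q}$ and $0\le j\le m$, with supply $C|q|^2$.
\item[\textbf{P2:}] (exchange) The field $\tau\ip{b'}{\nabla_x}-\ip b{\nabla_q}$, with supply
\[
-\ip b{H^0}+C(|b|^2+|q|^2+|z|^2).
\]
\item[\textbf{P3:}] (test) The field $\ip P{\nabla_q}$, with supply $C(1+|P|^2)|q|^2$.
\end{enumerate}
The bounds on the size of this system follow from \textbf{F1}.

\begin{proof}[Proof of Theorem \ref{thm:tables}(1)]
Let $u$ be a normalized solution at $\lambda$. Define
\[
u_\tau(x)=\int u(x+\tau t)\eta(t)\,dt,\qquad h(x,\tau)=-\theta(\tau)\int u(x+\tau t)\nabla\eta(t)\,dt .
\]
For $\tau\ne0$ these are smooth in $x$, and $h=\theta(\tau)\,\tau\nabla u_\tau$. We have $|h|\le C_0$, and $\tau\nabla_xh$ is bounded in terms of $\eta$ alone. Put
\begin{align*}
H&=e^{-|z|^2}\,(h;\ 1;\ \cos z_0,\sin z_0;\ \dots;\ \cos z_m,\sin z_m),\\
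U&=\theta(\tau)u_\tau(x)+e^{-|q|^2}\ip qH .
\end{align*}
The function $U$ is bounded. If $u$ is $C^k$, then $\theta(\tau)u_\tau(x)$ and $h$ are compactly supported $C^k$ functions of $(x,\tau)$. So $U$ is a finite sum of products of such functions and of Schwartz functions of $(z,q)$. Each factor extends by zero to a $C^k$ function on the torus of its own variables. For Schwartz functions this holds because differentiation in $\vartheta$, where $y=\tan\vartheta$, is the operator $(1+y^2)\partial_y$. Thus $U$ is $C^k$ up to infinity.

All the fields preserve $\tau$, and all fields and supplies vanish where $\tau=0$. For fixed $\tau\ne0$ the function $U$ is smooth. It therefore suffices to check, for $\tau\ne0$, that its derivative along each field is at most the supply. In the following, implied constants depend only on $d$, $m$ and $\eta$.

The condition \textbf{P0} holds because $U$ does not involve the auxiliary variables. For \textbf{P1}, we have $\partial_{z_j}H=M_jH$, so $Z_j\ip qH=0$. Also $Z_j|q|^2=4z_j|q|^2$. Since $z_jH$ is bounded,
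\[
Z_jU=-4z_j|q|^2e^{-|q|^2}\ip qH=O(|q|^2).
\]
For \textbf{P2}, we have $\tau\nabla_xU=h+O(|q|)$ and
\begin{equation}\label{eq:gradq}
\nabla_qU=e^{-|q|^2}\big(H-2\ip qHq\big)=H^0+(h;0;\dots;0)+O(|q|+|z|).
\end{equation}
The terms $\ip{b'}h$ cancel, so the derivative of $U$ along the exchange field is $-\ip b{H^0}+O\big(|b|(|q|+|z|)\big)$.

For \textbf{P3}, we claim that $\ip PH\le0$. By definition,
\[
e^{|z|^2}\ip PH=\tau\ip vh-\tau^2c-1-L\Err .
\]
If $K\Err>1$, then $L\Err\ge(C_0|\tau|+\tau^2)|n|\ge\tau\ip vh-\tau^2c$, and the claim holds. If $K\Err\le1$, take $n^*$ from Lemma \ref{lem:round}, and let $O$ be a ball associated to it by \eqref{eq:listed}. Then $|\tau|\le1$, and the closed ball of radius $|\tau|$ about $x$ lies in $O_\lambda$. Since $u$ is a solution,
\[
\tau\ip{v^*}h-\tau^2c^*=\tau^2\big(\partial_{v^*}u_\tau(x)-c^*\big)\le0 .
\]
Replacing $n^*$ by $n$ changes the left side by at most $(C_0+1)\eps=1$. This proves the claim. Now \eqref{eq:gradq} gives $\ip P{\nabla_qU}\le2|H||P||q|^2$, and $H$ is bounded.

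A sufficiently large $C$, depending only on $d$, $m$ and $\eta$, therefore makes $U$ a storage function.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tables}(2)]
Let $U$ be a $C^k$ storage function at $\lambda$. Let $u(x,\tau)$ be its value when all other variables are zero. We show that the $C^k$ function $u(\cdot,0)$ is a solution.

Fix $(O,v',c')\in\Tab$ and $x_0\in O_\lambda$. Choose a large integer $r\ge3\varrho$, and let $o$ be a lattice point nearest to $r\cdot(\lambda,x_0)$. Then $|r\cdot(\lambda,x_0)-o|\le\varrho/2$ and $\overline B(o/r,6\varrho/r)\subseteq O$. Let $B$ be the open ball of radius $1/(4r)$ about $x_0$, and fix $0<\tau<1/(4r)$.

For a positive integer $i$ put $(v,c)=i(v',c')$. Extend $(v,c,o,r)$ to an integer zero $n$ of $\Phi$, and let $z^*=2\pi(1,n)$. For every $x\in B$ we can choose real $s_1,s_2$ so that $S=0$ at $z=z^*$. The resulting vector $P$ does not depend on $x$, and $\ip P{H^0}=-\tau^2c-1$.

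Since $\tau$ is fixed and nonzero, the common factor $\tau^2$ only rescales time, and we ignore it. By \textbf{P0}, the auxiliary variables may be reset at any moment without changing $U$. For small $t>0$, put $t'=te^{-|z^*|^2}$ and move the point $(x,z,q)$ as follows:
\[
(x,0,0)\xrightarrow{\ \mathbf{P1}\ }(x,z^*,0)\xrightarrow{\ \mathbf{P3}\ }(x,z^*,tP)\xrightarrow{\ \mathbf{P1}\ }(x,0,t'P)\xrightarrow{\ \mathbf{P2}\ }(x+t'\tau^2v,0,0).
\]
The first move changes the $z_j$ one at a time, keeps $q=0$, and has total supply $0$. The second lasts for time $t$ and has total supply $O(t^3)$. In the third, motion along $Z_j$ obeys $dq/dz_j=(2z_jI+J_j)q$. Since $z_j^*\in2\pi\Z$, returning $z_j$ to $0$ multiplies $q$ by $e^{-(z_j^*)^2}$. The total supply of this move is $O(t^2)$. The last move uses $b=t'P$ for unit time and has total supply $t'(\tau^2c+1)+O(t^2)$. All these estimates are uniform in $x\in B$.

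Adding the four inequalities and writing $\ell=t'\tau^2$, we obtain
\[
u(x+\ell v,\tau)-u(x,\tau)\le\ell(c+\tau^{-2})+O(\ell^2).
\]
Cutting a segment into many equal pieces removes the error term. Hence, whenever $\ell\ge0$ and $x,\,x+\ell v'\in B$,
\[
u(x+\ell v',\tau)-u(x,\tau)\le\ell\Big(c'+\frac1{i\tau^2}\Big).
\]
Let $i\to\infty$ and then $\tau\to0$. This gives $\partial_{v'}u(\cdot,0)\le c'$ near $x_0$, and $x_0\in O_\lambda$ was arbitrary.
\end{proof}

\section{Analytic Sets as Gradient Tables}
\label{sec:analytic}

\begin{thm}\label{thm:analytic}
Let $A\subseteq\R^l$ be effectively analytic and let $k\in\{0,1,\dots,\infty\}$. There is a gradient table on $\R^2$ (if $k<\infty$) or $\R^3$ (if $k=\infty$) such that, at every $\lambda\in\R^l$:
\begin{enumerate}
\item there is a normalized solution, and for each integer $0\le j<k$ there is a normalized $C^j$ solution;
\item if $\lambda\in A$, there is a normalized $C^k$ solution;
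\item if $\lambda\notin A$, there is no $C^k$ solution.
\end{enumerate}
\end{thm}

The case of finite $k$ rests on the idea behind Hurewicz's theorem that uncountability of compact sets is complete analytic \cite[Section 27]{Kechris}. The smooth case needs a different mechanism. We begin with a lemma for writing down tables, and a lemma for the smooth case.

\begin{lem}\label{lem:express}
Let $G\subseteq\R^l\times\R^d$ be effectively open, and let $b_0,b_1$ be smooth functions on $\R^d$ with computable gradients. Each of the following conditions, and any finite conjunction of such conditions, describes the solutions of a gradient table:
\begin{enumerate}
\item $\partial u/\partial x_1=0$ on $G_\lambda$;
\item $\partial_vu\le\max(\partial_vb_0,\partial_vb_1)$ on $G_\lambda$ for every $v\in\Z^d$.
\end{enumerate}
\end{lem}
\begin{proof}
By compactness, the rational balls $O$ with $\overline O\subseteq G$ form a c.e.\ family. For (1), list $(O,\pm e_1,0)$ for these balls. For (2), list the triples $(O,v,c)$ for which, in addition, $\max(\partial_vb_0,\partial_vb_1)<c$ on $\overline O$. This condition is also c.e. Since we may pass to multiples of $v$, the list imposes every rational strict upper bound near each point of $G_\lambda$. This is equivalent to (2), because inequalities between distributions are local. For conjunctions, take the union of the tables.
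\end{proof}

We write condition (2) as $\nabla u\in[\nabla b_0,\nabla b_1]$. Where $u$ is $C^1$, it says that $\nabla u$ lies on this segment. If $b_0=b_1$, it says that $\nabla u=\nabla b_0$.

\begin{lem}\label{lem:countable}
Let $X$ be a countable compact subset of an open interval $I$, and let $\mu$ be locally constant on $I\setminus X$. Suppose that for each $p\in X$ there are points $p_n^-<p<p_n^+$ of $I\setminus X$, tending to $p$, with $\mu(p_n^+)-\mu(p_n^-)\to0$. Then $\mu$ is constant.
\end{lem}
\begin{proof}
Let $X'\subseteq X$ be the compact set of points having no neighborhood $J$ such that $\mu$ is constant on $J\setminus X$. Since $I\setminus X$ is dense, $\mu$ is constant on $J\setminus X$ for every interval $J\subseteq I$ disjoint from $X'$. If $X'$ were nonempty, it would have an isolated point $p$, being countable and compact. Near $p$, the function $\mu$ would take one value on each side. These values agree by hypothesis, which contradicts $p\in X'$.
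\end{proof}

For the rest of the section, $\Pi$ is the set given by Lemma \ref{lem:normal}(2).

\begin{proof}[Proof of Theorem \ref{thm:analytic} for finite $k$]
Let
\[
X_\lambda=\Big\{\sum_{n\ge1}\gamma_n4^{-n}\ :\ \gamma_n\in\{0,1,2\},\ \ (\min(\gamma_n,1))_n\in\Pi_\lambda\Big\}.
\]
This is a compact subset of $[0,1]$ containing $0$. If $\lambda\notin A$, it is countable. If $\lambda\in A$, it carries an atomless probability measure: take $\alpha\in\Pi_\lambda$ with infinitely many $1$s, and choose $\gamma_n\in\{1,2\}$ by a fair coin at those places, with $\gamma_n=0$ elsewhere.

Use coordinates $(x,\xi)$ on $\R^2$, and put $u_0=(\xi/2)^k\theta(\xi)\theta(x/4)\chi(x)$. The table consists of two conditions.
\begin{enumerate}
\item[\textbf{T1:}] (boundary) $\nabla u=\nabla u_0$ outside the rectangle $[-2,3]\times[-2,2]$.
\item[\textbf{T2:}] (interior) $\partial_xu=0$ where $|x|<4$ and $|\xi|<\operatorname{dist}(x,X_\lambda)$.
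\end{enumerate}
The condition $|\xi|\ge\operatorname{dist}(x,X_\lambda)$ is the projection of an effectively closed set along $\{0,1,2\}^\N$. So Lemma \ref{lem:express} applies.

Let $w$ be the distribution function of a probability measure on $X_\lambda$. For $\psi\in C_c^\infty(\R)$ write $[\psi](x,\xi)=\int w(x+\xi t)\psi(t)\,dt$, and put
\[
u=(\xi/2)^k\theta(\xi)\theta(x/4)\,[\eta].
\]
Then $u=u_0$ outside the rectangle, and \textbf{T2} holds because $w$ is locally constant off $X_\lambda$. So $u$ is a normalized solution. For $\xi\ne0$,
\[
\partial_x[\psi]=-\xi^{-1}[\psi'],\qquad\partial_\xi[\psi]=-\xi^{-1}[(t\psi)'].
\]
Hence each partial derivative of $\xi^k[\eta]$ of order $j\le k$ has the form $\xi^{k-j}[\psi]$ there. It extends continuously across $\xi=0$ if $j<k$, and also if $j=k$ and $w$ is continuous. A continuous function which is $C^1$ off a line, and whose gradient extends continuously, is $C^1$. By induction, $u$ is $C^j$ for $j<k$, and it is $C^k$ if the measure is atomless. This proves (1) and (2).

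Now let $u$ be any $C^k$ solution, and let $f(x)=\partial_\xi^ku(x,0)$ for $|x|<4$. This function is continuous, and by \textbf{T2} it is locally constant off $X_\lambda$. The complement of the rectangle is connected, so $u-u_0$ is constant there. Therefore $f(7/2)-f(-3)=k!/2^k\neq0$, and the range of $f$ is uncountable. But $f$ takes only countably many values off $X_\lambda$. So $X_\lambda$ is uncountable, and $\lambda\in A$.
\end{proof}

In the smooth case, the solution must make a prescribed jump across a family of thin wedges, one for each $\alpha\in\Pi_\lambda$. A $1$ in position $n$ of $\alpha$ widens the wedge enough to allow $n-1$ derivatives.

\begin{proof}[Proof of Theorem \ref{thm:analytic} for $k=\infty$]
Let $\omega(\xi)=e^{-1/\xi}$ for $\xi>0$ and $\omega(\xi)=0$ otherwise. For $\alpha\in2^\N$ put
\[
x_\alpha=\sum_{n\ge1}\alpha_n10^{-n},\qquad h_\alpha(\xi)=\sum_{n\ge1}\alpha_n10^{-n-1}\omega(\xi)^{1/n}.
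\]
Each $h_\alpha$ is nondecreasing, and $h_\alpha(\xi)\to0$ as $\xi\to0$, uniformly in $\alpha$. Define
\[
W_\lambda=\{(x,\xi):x_\alpha\le x\le x_\alpha+h_\alpha(\xi)\text{ for some }\alpha\in\Pi_\lambda\}\subseteq[0,1]\times\R .
\]
As a projection along $2^\N$, this condition on $(\lambda,x,\xi)$ is effectively closed. Use coordinates $(x,\xi,\zeta)$ on $\R^3$, and put $b=\frac12\zeta\,\omega(\xi)\,\theta(\zeta)\theta(\xi)\theta(x/4)$. By Lemma \ref{lem:express}, the following conditions form a table.
\begin{enumerate}
\item[\textbf{T3:}] (boundary) $\nabla u=0$ where $x<0$, and $\nabla u=\nabla b$ where $x>1$.
\item[\textbf{T4:}] (interior) $\nabla u\in[0,\nabla b]$ where $\xi>0$ and $(x,\xi)\notin W_\lambda$.
\end{enumerate}

\emph{Existence.} For nonzero $\alpha\in\Pi_\lambda$ put
\[
u_\alpha=b\cdot\chi\Big(\frac{x-x_\alpha}{h_\alpha(\xi)}\Big)\ \text{ for }\xi>0,\qquad u_\alpha=0\ \text{ for }\xi\le0 .
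\]
This function is $0$ for $x<0$ and $b$ for $x>1$. On the region in \textbf{T4} it is locally equal to $0$ or to $b$. So it is a normalized solution.

For $0<\xi\le2$, the $j$th derivative of $\omega^{1/n}$ is $O(\xi^{-2j}\omega^{1/n})$ uniformly in $n$. Hence $h_\alpha^{(j)}=O(\xi^{-2j}h_\alpha)$. As $\chi'$ is supported in $[0,1]$, the chain and product rules show that the derivatives of $u_\alpha$ of order $j$ are $O(\xi^{-2j}\omega\,h_\alpha^{-j})$. If $\alpha_n=1$, then $h_\alpha\ge10^{-n-1}\omega^{1/n}$, so this bound tends to zero as $\xi\downarrow0$ for all $j<n$. Thus $u_\alpha$ is $C^{n-1}$. Sequences with a single $1$ now give (1), and a sequence with infinitely many $1$s gives (2).

\emph{Nonexistence.} Suppose that $\lambda\notin A$ and that $u$ is a smooth solution. Every sequence in $\Pi_\lambda$ has finitely many $1$s, so $X=\{x_\alpha:\alpha\in\Pi_\lambda\}$ is countable and compact. Put $I=(-4,4)$ and $w(x,\xi)=2\,\partial_\zeta u(x,\xi,0)$.

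Consider the points with $x\in I$, $0<\xi<1$, $|\zeta|<1$ and $(x,\xi)\notin W_\lambda$. There \textbf{T4} makes $\nabla u$ a multiple of $(0,\zeta\omega',\omega)$. So $\partial_xu=0$ and $\omega\,\partial_\xi u=\zeta\omega'\,\partial_\zeta u$. Differentiating in $\zeta$ at $\zeta=0$ gives $\partial_xw=0$ and $\omega\,\partial_\xi w=\omega'w$. That is, $w/\omega$ is locally constant on $(I\times(0,1))\setminus W_\lambda$.

For $x\in I\setminus X$, the heights $\xi\in(0,1)$ with $(x,\xi)\notin W_\lambda$ form a nonempty interval with left endpoint $0$. For $x\in X$ there are no such heights. Hence there is a locally constant function $\mu$ on $I\setminus X$ with
\begin{equation}\label{eq:mu}
w(x,\xi)=\omega(\xi)\mu(x)\qquad\text{on }(I\times(0,1))\setminus W_\lambda .
\end{equation}
By \textbf{T3}, $\mu=0$ for $x<0$ and $\mu=1$ for $x>1$. We reach a contradiction by verifying the hypothesis of Lemma \ref{lem:countable}.

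Fix $\alpha\in\Pi_\lambda$, and choose $j\ge1$ such that $\alpha_i=0$ for all $i>j$. For $n\ge j$ put $p_n^\pm=x_\alpha\pm\frac12 10^{-n}$, and define $\xi_n\in(0,1)$ by $\omega(\xi_n)=10^{-nj}$. We claim that $(p_n^\pm,\xi_n)\notin W_\lambda$ for large $n$. Consider the interval $[x_\beta,x_\beta+h_\beta(\xi_n)]$ for an arbitrary $\beta\in2^\N$.
\begin{itemize}
\item If $\beta$ agrees with $\alpha$ in the first $n$ places, then $0\le x_\beta-x_\alpha\le10^{-n}/9$. The terms of $h_\beta(\xi_n)$ of index at most $j$ contribute at most $10^{-n}/90$, and so do those of index greater than $n$. The interval lies strictly between $p_n^-$ and $p_n^+$.
\item If the first difference is at $i\le n$ and $\beta_i=1$, then $x_\beta-x_\alpha\ge\frac89 10^{-n}$. The interval lies to the right of $p_n^+$.
\item If the first difference is at $i\le n$ and $\beta_i=0$, then $i\le j$ and $x_\alpha-x_\beta\ge\frac89 10^{-j}$. Since $h_\beta(\xi_n)\to0$ uniformly in $\beta$, all these intervals lie to the left of $p_n^-$ once $n$ is large.
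\end{itemize}
This proves the claim. In particular $w(\cdot,\xi_n)$ is constant near $p_n^-$, so all its derivatives vanish there. The derivative $\partial_x^{j+1}w$ is bounded on $[-4,4]\times[0,1]$. By \eqref{eq:mu} and Taylor's theorem,
\[
10^{-nj}\,|\mu(p_n^+)-\mu(p_n^-)|=|w(p_n^+,\xi_n)-w(p_n^-,\xi_n)|=O(10^{-n(j+1)}).
\]
So $\mu(p_n^+)-\mu(p_n^-)\to0$. Lemma \ref{lem:countable} makes $\mu$ constant, a contradiction.
\end{proof}

\section{Universality of Lyapunov Morphisms}
\label{sec:universality}

\begin{thm}[Universality]\label{thm:main}
Let $k\in\{0,1,\dots,\infty\}$ and let $A\subseteq\R^l$ be effectively analytic. There is a homogeneous polynomial vector field $F_\lambda$ with coefficients in $\Z[\lambda]$ such that for every $\lambda\in\R^l$:
\begin{enumerate}
\item the origin is stable;
\item for every integer $0\le j<k$ there is a global, proper $C^j$ Lyapunov morphism;
\item if $\lambda\in A$, there is a global, proper $C^k$ Lyapunov morphism;
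\item if $\lambda\notin A$, there is no $C^k$ Lyapunov morphism on any ball about the origin.
\end{enumerate}
The dimension and degree are bounded in terms of $l$ alone.
\end{thm}
\begin{proof}
Take the table of Theorem \ref{thm:analytic}, the dissipation system given for it by Theorem \ref{thm:tables}, and the vector field given for that by Theorem \ref{thm:homogeneous}. Multiply the field by a positive integer to clear denominators.

A normalized solution gives a bounded storage function, and hence stability. A normalized $C^j$ solution gives a storage function which is $C^j$ up to infinity, and hence a global, proper $C^j$ Lyapunov morphism. This proves (1)--(3). Conversely, a $C^k$ Lyapunov morphism gives a $C^k$ storage function, and hence a $C^k$ solution of the table, which forces $\lambda\in A$. The bounds hold because $d\le3$.
\end{proof}

For the matching upper bound, we represent a continuous function by its values at rational points. We call the function \define{hyperarithmetical} if some array of rational approximations to these values, with errors $2^{-i}$, is hyperarithmetical. Computable functions are hyperarithmetical.

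\begin{lem}\label{lem:upper}
Fix $k$, $N$ and a degree bound. The following relation between a polynomial vector field $F$ on $\R^N$ with $F(0)=0$ and an array $V\in\R^{\Q^N}$ is arithmetical, and in particular Borel: near the origin, $V$ is the restriction of a $C^k$ Lyapunov morphism for $F$.
\end{lem}
\begin{proof}
The relation holds if and only if, on some open ball $B$ about $0$ of rational radius $R$, all of the following hold.
\begin{itemize}
\item $V$ is uniformly continuous on the rational points, so that it extends to $B$.
\item $V(0)=0$, and $V$ has a positive lower bound on each annulus $R/i\le|x|<R$.
\item $V(\phi_t(x))\le V(x)$ for all rational $x$ and $t\ge0$ for which the trajectory segment lies in $B$.
\item For each finite $j\le k$, the mollifications of $V$ at scales $R/i$, $i\ge3$, form a Cauchy sequence in $C^j$ on the ball of radius $R/2$.
\end{itemize}
The flow, the extension of $V$ and the derivatives of its mollifications are limits of sequences computable from $F$ and $V$. By continuity, every quantifier can be restricted to integers or rationals.
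\end{proof}

\begin{cor}\label{cor:loci}
Fix $k$. For $A\subseteq\R^l$ the following are equivalent:
\begin{enumerate}
\item $A$ is analytic;
\item there is a polynomial vector field $F_\lambda$ vanishing at $0$, with coefficients in $\R[\lambda]$, which has a $C^k$ Lyapunov morphism exactly when $\lambda\in A$;
\item there is a homogeneous polynomial vector field $F_\lambda$, with coefficients in $\R[\lambda]$, which satisfies (1)--(4) of Theorem \ref{thm:main}.
\end{enumerate}
In (3) the dimension and degree can be bounded in terms of $l$ alone.
\end{cor}
\begin{proof}
If $A$ is analytic, write it as a slice by Lemma \ref{lem:normal}(1), apply Theorem \ref{thm:main} with $l+1$ parameters, and fix the first parameter. This gives (3), which implies (2). Under (2), Lemma \ref{lem:upper} exhibits $A$ as the projection of a Borel set.
\end{proof}

\section{Converse Lyapunov Theorems}
\label{sec:converse}

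We can now answer the question of the introduction. Let $\mathcal S_{N,D}$ be the set of homogeneous polynomial vector fields of degree $D$ on $\R^N$ for which the origin is stable. It is a Borel subset of a finite-dimensional vector space, since stability can be tested with rational $\eps$, $\delta$, $x$ and $t$.

\begin{thm}[No Borel converse in class $C^k$]\label{thm:noconverse}
For each $k\in\{0,1,\dots,\infty\}$ there are $N$ and $D$, bounded independently of $k$, such that:
\begin{enumerate}
\item the set of $F\in\mathcal S_{N,D}$ with a $C^k$ Lyapunov morphism is analytic and not Borel;
\item no Borel map $\mathcal S_{N,D}\to\R^{\Q^N}$ returns, near the origin, the values of a $C^k$ Lyapunov morphism for every field that has one;
\item for fields in $\mathcal S_{N,D}$ with integer coefficients, having a $C^k$ Lyapunov morphism is $\Sigma^1_1$-complete;
\item some $F\in\mathcal S_{N,D}$ with integer coefficients has a $C^k$ Lyapunov morphism, but no hyperarithmetical $C^k$ Lyapunov morphism.
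\end{enumerate}
\end{thm}
\begin{proof}
By \textbf{F2} and Lemma \ref{lem:normal}(1), there is an effectively analytic set $A'\subseteq\R^2$ which is not Borel. Let $A''\subseteq\N$ be $\Sigma^1_1$-complete. Apply Theorem \ref{thm:main} to
\[
A=(A'\times\{-1\})\cup(\{(0,0)\}\times A'')\subseteq\R^3 .
\]
This gives a polynomial map $\lambda\mapsto F_\lambda$ into some $\mathcal S_{N,D}$.

The set in (1) is analytic by Lemma \ref{lem:upper}. It is not Borel, because its preimage $A$ is not. A map as in (2) would make it Borel, again by Lemma \ref{lem:upper}.

The problem in (3) is $\Sigma^1_1$ by Lemma \ref{lem:upper} and \textbf{F3}, and $e\mapsto F_{(0,0,e)}$ is a computable reduction of $A''$ to it. If (4) failed, $A''$ would be the set of $e$ for which $F_{(0,0,e)}$ has a hyperarithmetical $C^k$ Lyapunov morphism. That set is $\Pi^1_1$ by \textbf{F3}, contradicting \textbf{F2}.
\end{proof}

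Polynomial fields of a given degree embed continuously in the space of smooth vector fields on $\R^N$, so that space has no Borel criterion either.

The H\"older classes behave differently, because their unit balls are compact for uniform convergence. The criterion below comes from convex duality, in the spirit of Sullivan \cite{Sullivan}. In the Lipschitz case it is akin to the descriptions of Lyapunov functions by strong chains in \cite{FP,BF}.

Fix a finite $k$, an exponent $0<\gamma\le1$, and a locally Lipschitz field $F$ with $F(0)=0$. For an open ball $B$ about $0$, let $\mathcal H$ be the set of $V\in C^{k,\gamma}(\overline B)$ with norm at most $1$ and $V(0)=0$. For a finitely supported signed measure $\nu$ on $B$ put $\|\nu\|_*=\max_{V\in\mathcal H}\int V\,d\nu$. Write $[x]$ for the unit mass at $x$.

\begin{defn}
A \define{transport} in $B$ is a finite sum
\[
\nu=\sum_ia_i\big([\phi_{t_i}(x_i)]-[x_i]\big)-\sum_jb_j[y_j],\qquad a_i,b_j,t_i\ge0,
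\]
where the points $y_j$ and the trajectory segments from $x_i$ to $\phi_{t_i}(x_i)$ lie in $B$. The origin is \define{$(k,\gamma)$-stable} if, for some $B$ of rational radius and every $\eps>0$, there is $\delta>0$ such that for all $p\in B$ and all transports $\nu$ in $B$,
\[
\|[p]-\nu\|_*<\delta\qquad\text{implies}\qquad|p|\le\eps .
\]
\end{defn}

A transport moves mass along the flow and may discard some of it. Mass at the origin is free, since $\|[0]\|_*=0$. The condition says that a unit of mass cannot be carried far from the origin with a small total error.

\begin{thm}[Converse Lyapunov theorem in class $C^{k,\gamma}$]\label{thm:holder}
Let $k$ be finite and $0<\gamma\le1$. A locally Lipschitz field $F$ with $F(0)=0$ has a Lyapunov morphism of class $C^{k,\gamma}$ if and only if the origin is $(k,\gamma)$-stable. For polynomial fields of a given dimension and degree, this is a Borel condition.
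\end{thm}
\begin{proof}
By the Arzel\`a--Ascoli theorem, $\mathcal H$ is a compact convex subset of $C(\overline B)$. The transports form a convex cone. The expression $V(p)-\int V\,d\nu$ is affine in each variable and continuous in $V$. So the infimum over $\nu$ and the maximum over $V$ commute, by the minimax theorem \cite{Fan}. The infimum over $\nu$ is $V(p)$ if $V$ is nonnegative and decrescent on $B$, and is $-\infty$ otherwise. Hence
\[
\inf_\nu\|[p]-\nu\|_*=\max\{V(p):V\in\mathcal H\text{ is nonnegative and decrescent}\}.
\]
If there is a $C^{k,\gamma}$ Lyapunov morphism, shrink its ball and rescale it to lie in $\mathcal H$. The right side is then bounded away from zero for $|p|>\eps$, so the origin is $(k,\gamma)$-stable.

Conversely, $(k,\gamma)$-stability gives, for each nonzero $p\in B$, a nonnegative decrescent $V_p\in\mathcal H$ with $V_p(p)>0$. Countably many of the open sets $\{V_{p_i}>0\}$ cover $B\setminus\{0\}$. Then $\sum_i2^{-i}V_{p_i}$ is a $C^{k,\gamma}$ Lyapunov morphism.

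Finally, fix $B$, $\eps$ and $\delta$. The polynomial fields violating the implication form an open set, because flows depend continuously on the field and $\mathcal H$ is equicontinuous. Since $\eps$ and $\delta$ may be taken rational, the condition is Borel.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CLT2} A. D. Ames, S. Mattenet, and J. Moeller. Categorical Lyapunov theory II: Stability of systems. arXiv:2505.22968, 2025.

\bibitem{CLT1} A. D. Ames, J. Moeller, and P. Tabuada. Categorical Lyapunov theory I: Stability of flows. arXiv:2502.15276, 2025.

\bibitem{Arnold} V. I. Arnold. Algebraic unsolvability of the problem of Lyapunov stability and the problem of topological classification of singular points of an analytic system of differential equations. \emph{Funct. Anal. Appl.}, 4:173--180, 1970.

\bibitem{AS} J. Auslander and P. Seibert. Prolongations and stability in dynamical systems. \emph{Ann. Inst. Fourier}, 14(2):237--267, 1964.

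\bibitem{BR} A. Bacciotti and L. Rosier. Regularity of Liapunov functions for stable systems. \emph{Systems Control Lett.}, 41:265--270, 2000.

\bibitem{BF} O. Bernardi and A. Florio. Existence of Lipschitz continuous Lyapunov functions strict outside the strong chain recurrent set. arXiv:1708.08757, 2017.

\bibitem{Fan} K. Fan. Minimax theorems. \emph{Proc. Nat. Acad. Sci. U.S.A.}, 39:42--47, 1953.

\bibitem{FP} A. Fathi and P. Pageault. Aubry--Mather theory for homeomorphisms. \emph{Ergodic Theory Dynam. Systems}, 35:1187--1207, 2015.

\bibitem{Gasanov} M. V. Gasanov. Converse Lyapunov theorems for planar singularities and two oscillatory modes. arXiv:2612.28914, 2026.

\bibitem{Kechris} A. S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{Kellett} C. M. Kellett. Classical converse theorems in Lyapunov's second method. arXiv:1502.04809, 2015.

\bibitem{Korda} M. Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058, 2026.

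\bibitem{LF} J. Liu and M. Fitzsimmons. A globally asymptotically stable planar homogeneous polynomial vector field with no polynomial Lyapunov function. arXiv:2607.16171, 2026.

\bibitem{Mat} Yu. V. Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{MJ} S. Mattenet and R. Jungers. A categorical view on the converse Lyapunov theorem. arXiv:2306.00509, 2023.

\bibitem{Mos} Y. N. Moschovakis. \emph{Descriptive Set Theory}. American Mathematical Society, second edition, 2009.

\bibitem{Richardson} D. Richardson. Some undecidable problems involving elementary functions of a real variable. \emph{J. Symbolic Logic}, 33:514--520, 1968.

\bibitem{Rosier} L. Rosier. Homogeneous Lyapunov function for homogeneous continuous vector field. \emph{Systems Control Lett.}, 19:467--473, 1992.

\bibitem{SLL} I. O. Shevchenko, J. Liu, and X. Liu. Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434, 2026.

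\bibitem{Sullivan} D. Sullivan. Cycles for the dynamical study of foliated manifolds and complex manifolds. \emph{Invent. Math.}, 36:225--255, 1976.

\bibitem{Willems} J. C. Willems. Dissipative dynamical systems. Part I: General theory. \emph{Arch. Rational Mech. Anal.}, 45:321--351, 1972.

\end{thebibliography}

\end{document}
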